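# A Hilbert Space Method for Nearest Common Zeros of T-Accretive Operators in L¹

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every order-preserving nonexpansive self-mapping of a closed sublattice of $L^1(\mu)$, with $\mu$ $\sigma$-finite, extends canonically to a nonexpansive mapping of a closed convex set in a Hilbert space. The common fixed point set, which may be disconnected, becomes its closed convex hull. This yields an iteration for a solvable finite system $0\in A_ix+M_ix$, where each $A_i$ is Lipschitz and T-accretive and each $M_i$ is m-T-accretive. It uses only forward-backward steps and pointwise maxima and minima. Its medians converge strongly to the common solution nearest to the starting point whenever that solution is unique. In every case, all but countably many of its quantiles converge strongly to common solutions. A nearly nearest point with small residuals is found after a number of evaluations that does not depend on $\mu$. Order preservation is essential for such a bound: for two general nonexpansive mappings of $\ell_1^d$, the randomized complexity at a fixed small accuracy lies between $c(d/\log d)^{1/3}$ and $Cd$.

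## 1. Introduction

Let $(S,\mu)$ be a $\sigma$-finite measure space and let $E$ be the real space $L^1(\mu)$, with norm $\|\cdot\|$. We write $x\vee y$ and $x\wedge y$ for the pointwise maximum and minimum, and $x^\pm=(\pm x)\vee0$. A nonempty set $C\subset E$ is a *sublattice* if it is stable under $\vee$ and $\wedge$. It need not be convex. A mapping $T:C\to C$, with fixed point set $F(T)$, is called

(1) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$;

(2) *order-preserving* if $x\le y$ implies $Tx\le Ty$.

On a sublattice these two properties together are equivalent to
$$\|(Tx-Ty)^+\|\le\|(x-y)^+\|,\qquad\forall x,y\in C.\tag{1.1}$$
Indeed, order preservation gives $(Tx-Ty)^+\le T(x\vee y)-Ty$, and the converse is immediate (compare [1]).

An operator $M:E\to2^E$ is *T-accretive* if
$$\|(x-y)^+\|\le\|(x-y+\rho(x'-y'))^+\|,\qquad\forall x'\in Mx,\ y'\in My,\ \rho>0.\tag{1.2}$$
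It is *m-T-accretive* if, in addition, $I+\rho M$ is onto for all $\rho>0$. Its resolvents $J_{M,\rho}=(I+\rho M)^{-1}$ then satisfy (1.1). Condition (1.2) combines accretivity with a comparison principle. It holds for the standard accretive operators of $L^1$, such as those of scalar conservation laws [2] and semilinear elliptic equations [3].

We consider the problem of finding a point of
$$\Omega=\bigcap_{i=1}^N(A_i+M_i)^{-1}(0)=\bigcap_{i=1}^NF(T_i),\qquad T_i=J_{M_i,\rho_i}(I-\rho_iA_i).\tag{1.3}$$
For inverse-strongly accretive $A_i$ and a contraction $f$, Witthayarat et al. [4] studied the scheme
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\sum_{i=1}^N\delta_{i,n}T_ix_n.\tag{1.4}$$
They obtained strong convergence in uniformly convex, 2-uniformly smooth spaces with a weakly sequentially continuous duality mapping. In a Hilbert space, with $f\equiv u$, the limit is the point of $\Omega$ nearest to $u$. This result descends from those of Reich [5] and Wittmann [6]. It also uses Bruck's lemma [7], which identifies $\Omega$ with the fixed point set of a convex combination of the $T_i$ when the space is strictly convex.

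In $L^1$ both Bruck's lemma and the scheme fail.

**Example 1.1.** Let $Z\subset\mathbb R$ be nonempty and closed. For $x\in\ell_1^2$ put $s=x_1+x_2$ and
$$T_1x=\tfrac12(s,s),\qquad T_2x=\tfrac12\big(s+\operatorname{dist}(s,Z),\,s-\operatorname{dist}(s,Z)\big).$$
Both mappings satisfy (1.1), and $\Omega=\{\frac12(s,s):s\in Z\}$. Every convex combination of $T_1$ and $T_2$ has a fixed point on every line $x_1+x_2=s$. If $x_0=u$ and $f\equiv u$, then (1.4) conserves $s$. So it stays away from $\Omega$ when $u_1+u_2\notin Z$.

Thus the nearest common solution in $L^1$ is the answer to a nonconvex problem, even in dimension two.

Several related results are known. Monotone iteration is available when a solution is known to dominate the starting point; we assume no such barrier. Krengel and Lin [8] proved weak convergence of Cesàro means for one mapping that satisfies (1.1) and also decreases the supremum norm, and showed that strong convergence can fail. For one nonexpansive mapping with a fixed point, Halpern's iteration has residual $O(1/n)$ in every normed space [9]. High-accuracy algorithms for one mapping of $\ell_1^d$ were found recently [10, 11]. The work closest to ours is that of Brenier [12], who used level sets to rewrite scalar conservation laws as a maximal monotone evolution in $L^2$.

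We show that this Hilbert structure follows from (1.1) alone, and that it solves the nearest point problem for (1.3). For finitely many mappings that satisfy (1.1) and have a common fixed point, we prove the following.

(1) The mappings extend to nonexpansive mappings in a Hilbert space, whose common fixed point set is exactly the closed convex hull of a copy of $\Omega$ (Theorem 3.1).

(2) Replace the convex combination in (1.4), with $f\equiv u$, by pointwise weighted quantiles. Then all but countably many quantiles converge strongly to points of $\Omega$. The median converges to the point of $\Omega$ nearest to $u$ if that point is unique (Theorem 3.2).

(3) A nearly nearest point with small residuals is obtained from polynomially many evaluations, independently of the measure space (Theorem 3.5).

Without order preservation, no bound independent of the dimension exists, even for two mappings and randomized methods (Theorem 4.2).

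The lifting by level sets is Brenier's device. Lemma 2.3 adapts a thresholding principle from total variation and submodular minimization [13, 14]. The sources of the probabilistic arguments are given in Section 4.

## 2. Preliminaries

Let $m$ be the product of $\mu$ and Lebesgue measure on $S\times\mathbb R$. The norms of $L^1(m)$ and $L^2(m)$ are written $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ is the inner product. For $x\in E$, let $\chi_x$ be the indicator function of
$$[x]=\{(s,t):t<x(s)\}.$$
Then
$$m([x]\setminus[y])=\|(x-y)^+\|,\qquad\|\chi_x-\chi_y\|_2^2=\|\chi_x-\chi_y\|_1=\|x-y\|.\tag{2.1}$$

We regard $H=\chi_0+L^2(m)$ as a Hilbert space with origin $\chi_0$. Let $D$ be the closed convex set of all $z\in H$ that take values in $[0,1]$ and are nonincreasing in $t$.

For $z\in D$ and $0<\theta<1$, the set $\{z>\theta\}$ differs from $[0]$ by a set of finite measure, by Chebyshev's inequality. Its sections are half-lines. Hence there is a unique $q_\theta z\in E$ such that
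$$\{z>\theta\}=[q_\theta z]$$
up to a null set. We call $q_\theta z$ the *$\theta$-quantile* of $z$. It is nonincreasing in $\theta$.

For a finite convex combination $z=\sum_lw_l\chi_{v_l}$ we have
$$q_\theta z=\bigvee_{I:\ \sum_{l\in I}w_l>\theta}\ \bigwedge_{l\in I}v_l.\tag{2.2}$$
This is computed at each point by sorting the numbers $v_l(s)$. Such a $z$ has finitely many distinct quantiles $x_1\ge\dots\ge x_k$. If $\lambda_j$ is the length of the interval of $\theta$ on which $q_\theta z=x_j$, then
$$z=\sum_{j=1}^k\lambda_j\chi_{x_j},\qquad x_1\ge\dots\ge x_k.\tag{2.3}$$

**Lemma 2.1.** *Let $z,w\in D$.*

(1) *We have*
$$\|(z-w)^+\|_2^2=2\iint_{0<\tau<\theta<1}\|(q_\theta z-q_\tau w)^+\|\,d\tau\,d\theta.\tag{2.4}$$

(2) *The mapping $\theta\mapsto q_\theta z$ is right continuous and has left limits in $E$. Its jump at $\theta$ has norm $m\{z=\theta\}$, which is zero for all but countably many $\theta$.*

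(3) *If $z_n\in D$, $z_n\to z$ in $H$ and $m\{z=\theta\}=0$, then $q_\theta z_n\to q_\theta z$ in $E$.*

*Proof.* For $a,b\in[0,1]$, the triangle $\{b\le\tau<\theta<a\}$ has area $((a-b)^+)^2/2$. Integrating with respect to $m$ and using (2.1) gives (1).

For $\tau<\theta$ we have $\|q_\tau z-q_\theta z\|=m\{\tau<z\le\theta\}<\infty$, which gives (2).

Finally, for small $\eta>0$,
$$\|q_\theta z_n-q_\theta z\|\le m\{|z-\theta|\le\eta\}+\eta^{-2}\|z_n-z\|_2^2.$$
Let $n\to\infty$ and then $\eta\to0$. $\square$

For a closed sublattice $C$, put
$$\widehat C=\{z\in D:q_\theta z\in C\text{ for all }\theta\in(0,1)\}.$$

**Lemma 2.2.** *The set $\widehat C$ is the closed convex hull of $\{\chi_x:x\in C\}$ in $H$.*

*Proof.* By (2.2), $\widehat C$ contains the convex hull. If $z_n\in\widehat C$ and $z_n\to z$, Lemma 2.1 gives $q_\theta z\in C$ for all but countably many $\theta$, and then for all $\theta$ by right continuity. So $\widehat C$ is closed.

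For $z\in\widehat C$ and $k\ge2$, let
$$z^{(k)}=\frac1{k-1}\sum_{j=1}^{k-1}\chi_{q_{j/k}z}=\frac{\#\{1\le j<k:j/k<z\}}{k-1}.$$
Then $z^{(k)}\to z$ pointwise, $z^{(k)}\le2z$ and $1-z^{(k)}\le2(1-z)$. Thus $|z^{(k)}-\chi_0|\le2|z-\chi_0|$, and $z^{(k)}\to z$ in $H$ by dominated convergence. $\square$

For a fixed $u\in E$, define
$$d_\theta(x)=\theta\|(x-u)^+\|+(1-\theta)\|(x-u)^-\|=\int(\theta-\chi_u)(\chi_x-\chi_u)\,dm.\tag{2.5}$$
In particular, $2d_{1/2}(x)=\|x-u\|$.

**Lemma 2.3.** *Let $\Omega$ be a closed sublattice, let $z$ be the metric projection of $\chi_u$ onto $\widehat\Omega$, and let $0<\theta<1$. Then*

(1) *$q_\theta z$ minimizes $d_\theta$ on $\Omega$;*

(2) *it is the only minimizer if and only if $m\{z=\theta\}=0$;*

(3) *$\|z-\chi_u\|_1\le2\operatorname{dist}(u,\Omega)$.*

*Proof.* The projection satisfies
$$\langle z-\chi_u,w-z\rangle\ge0,\qquad\forall w\in\widehat\Omega.\tag{2.6}$$
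If $\varphi:[0,1]\to[0,1]$ is Lipschitz and nondecreasing and fixes $0$ and $1$, then $\varphi(z)\in D$, and each of its quantiles is a quantile of $z$. Hence $\varphi(z)\in\widehat\Omega$. For $0<\eta<1-\theta$, this applies to
$$w=\min\{1,(z-\theta)^+/\eta\},\qquad w'=(z-\eta w)/(1-\eta).$$
Since $z=\eta w+(1-\eta)w'$, equality holds in (2.6) for $w$.

Put $q=q_\theta z$. As $\eta\to0$ we have $w\to\chi_q$ in $H$, so $\langle z-\chi_u,\chi_q-z\rangle=0$. Together with (2.6), this gives
$$\langle z-\chi_u,\chi_p-\chi_q\rangle\ge0,\qquad\forall p\in\Omega.\tag{2.7}$$
Consequently,
$$d_\theta(p)-d_\theta(q)=\int(\theta-\chi_u)(\chi_p-\chi_q)\,dm\ge\int(\theta-z)(\chi_p-\chi_q)\,dm=\int|\theta-z|\,|\chi_p-\chi_q|\,dm.$$
This proves (1) and the "if" part of (2). If $m\{z=\theta\}>0$, then $\lim_{\tau\uparrow\theta}q_\tau z$ differs from $q$. It is a second minimizer, because $d_\tau(x)$ is jointly continuous in $(\tau,x)$.

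For (3), apply (2.7) to $p\wedge q$ and to $p\vee q$. We get
$$\int_{\{z>\theta\}\setminus[p]}z\,dm\le\|(u-p)^+\|,\qquad\int_{\{z\le\theta\}\cap[p]}(1-z)\,dm\le\|(p-u)^+\|.$$
Let $\theta\downarrow0$ in the first inequality and $\theta\uparrow1$ in the second. Then $\|z-\chi_p\|_1\le\|u-p\|$, and (3) follows from (2.1). $\square$

The next lemma shows that inverse-strong accretivity is not needed for the forward step.

**Lemma 2.4.** *Let $A:E\to E$ be T-accretive and $L$-Lipschitz. If $\rho>0$ and $\rho L\le1$, then $I-\rho A$ satisfies (1.1).*

*Proof.* Let $G$ be measurable with $\{x>y\}\subset G\subset\{x\ge y\}$. Choose a strictly positive $e\in E$, and apply (1.2) to $x+\eta e(2\cdot1_G-1)$ and $y$. Differentiating (1.2) at step size zero and then letting $\eta\downarrow0$ gives
$$\int_G(Ax-Ay)\,d\mu\ge0.\tag{2.8}$$

Now let $x\le y$, let $G$ be any measurable set, and put $w=x+1_G(y-x)$. By (2.8) for the pair $(w,y)$,
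$$\int_G(Ay-Ax)\,d\mu\le\int_G(Aw-Ax)\,d\mu\le L\int_G(y-x)\,d\mu.$$
Thus $Ay-Ax\le L(y-x)$, so $T=I-\rho A$ is order-preserving. Also $\int_S(Ay-Ax)\,d\mu\ge0$ by (2.8), whence $\|Ty-Tx\|\le\|y-x\|$ for $x\le y$. For arbitrary $x,y$, use $(Tx-Ty)^+\le T(x\vee y)-Ty$. $\square$

**Lemma 2.5** (see [15]). *Let $U$ be a nonexpansive self-mapping of a closed convex subset of a Hilbert space. Then $F(U)$ is closed and convex. If $z_n\to z$ weakly and $z_n-Uz_n\to0$ strongly, then $z\in F(U)$.*

**Lemma 2.6** (see [16]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nc_n$, where $\alpha_n\in(0,1)$, $\sum_n\alpha_n=\infty$ and $\limsup_nc_n\le0$. Then $s_n\to0$.*

## 3. Main Results

We begin with the Hilbert space representation.

**Theorem 3.1.** *Let $C$ be a closed sublattice of $E$ and let $T:C\to C$ be order-preserving and nonexpansive. There is a unique mapping $\widehat T:\widehat C\to\widehat C$ such that*
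$$q_\theta(\widehat Tz)=T(q_\theta z),\qquad\forall z\in\widehat C,\ \theta\in(0,1).\tag{3.1}$$
*It is nonexpansive in $H$, and $\widehat T\chi_x=\chi_{Tx}$.*

*If $\{T_i\}$ is any family of such mappings and $\Omega=\bigcap_iF(T_i)\ne\emptyset$, then $\Omega$ is a closed sublattice and*
$$\bigcap_iF(\widehat T_i)=\widehat\Omega=\overline{\operatorname{conv}}\{\chi_p:p\in\Omega\}.\tag{3.2}$$

*Proof.* An element of $D$ is determined by its quantiles, which gives uniqueness.

For $z$ of the form (2.3) with $x_j\in C$, put $\widehat Tz=\sum_j\lambda_j\chi_{Tx_j}$. Since $Tx_1\ge\dots\ge Tx_k$, equation (3.1) holds for this $z$. For two such elements $z,w$, (2.4) and (1.1) give
$$\|(\widehat Tz-\widehat Tw)^+\|_2^2=2\iint_{\tau<\theta}\|(Tq_\theta z-Tq_\tau w)^+\|\,d\tau\,d\theta\le\|(z-w)^+\|_2^2.$$
Exchanging $z$ and $w$ and adding, we obtain $\|\widehat Tz-\widehat Tw\|_2\le\|z-w\|_2$. By Lemma 2.2, $\widehat T$ extends to a nonexpansive self-mapping of $\widehat C$.

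For each $z\in\widehat C$, Lemma 2.1(3) and the continuity of $T$ give (3.1) outside a countable set of $\theta$. Right continuity gives it for all $\theta$.

By (3.1), $z$ is fixed by every $\widehat T_i$ exactly when all its quantiles lie in $\Omega$. If $p,p'\in\Omega$, then $(\chi_p+\chi_{p'})/2$ is fixed by every $\widehat T_i$, by Lemma 2.5. Its quantiles are $p\vee p'$ and $p\wedge p'$. So the closed set $\Omega$ is a sublattice, and (3.2) follows from Lemma 2.2. $\square$

We now define the algorithm. Its state is a chain $x_{n,1}\ge\dots\ge x_{n,k_n}$ in $C$, where the positive integers $k_n$ are prescribed. Start with $k_0=1$ and $x_{0,1}=u\in C$, and put
$$\begin{aligned}
y_n&=\alpha_n\chi_u+\frac{\beta_n}{k_n}\sum_{j=1}^{k_n}\chi_{x_{n,j}}+\frac{\gamma_n}{k_n}\sum_{i=1}^N\sum_{j=1}^{k_n}\delta_{i,n}\chi_{T_ix_{n,j}},\\
x_n(\theta)&=q_\theta y_n,\qquad0<\theta<1,\\
(x_{n+1,j})_{j=1}^{k_{n+1}}&=\operatorname{sort}\Big(u,\ x_n\big(\tfrac1{k_{n+1}}\big),\dots,x_n\big(\tfrac{k_{n+1}-1}{k_{n+1}}\big)\Big).
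\end{aligned}\tag{3.3}$$
Here "sort" means pointwise arrangement in decreasing order. By (2.2), $x_n(\theta)$ is a pointwise weighted quantile of $u$, the $x_{n,j}$ and the $T_ix_{n,j}$. Thus step $n$ consists of $Nk_n$ evaluations and finitely many lattice operations.

**Theorem 3.2.** *Let $C$ be a closed sublattice of $E$. Let $T_1,\dots,T_N:C\to C$ be order-preserving and nonexpansive, with $\Omega=\bigcap_iF(T_i)\ne\emptyset$. Suppose that the parameters of (3.3) are positive and satisfy*

(C1) $\alpha_n+\beta_n+\gamma_n=1$ *and* $\sum_i\delta_{i,n}=1$;

(C2) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(C3) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(C4) $\liminf_n\delta_{i,n}>0$ *for each* $i$;

(C5) $\alpha_nk_{n+1}\to\infty$.

*Then $d_\theta$ attains its minimum on $\Omega$ for every $\theta\in(0,1)$, and the minimizer is unique for all but countably many $\theta$. Whenever it is unique, $x_n(\theta)$ converges strongly to it. In particular, if $u$ has exactly one nearest point in $\Omega$, then $x_n(1/2)$ converges strongly to that point.*

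*Proof.* Let $z^*$ be the projection of $\chi_u$ onto $\widehat\Omega$, and let $R=\operatorname{dist}(u,\Omega)$. The assertions about minimizers follow from Theorem 3.1 and Lemmas 2.1 and 2.3. Put
$$z_n=\frac1{k_n}\sum_j\chi_{x_{n,j}},\qquad e_n=\beta_n\gamma_n\sum_i\delta_{i,n}\|\widehat T_iz_n-z_n\|_2^2.$$
Because the $x_{n,j}$ form a chain,
$$y_n=\alpha_n\chi_u+(1-\alpha_n)g_n,\qquad g_n=\frac{\beta_nz_n+\gamma_n\sum_i\delta_{i,n}\widehat T_iz_n}{1-\alpha_n}.\tag{3.4}$$

*Step 1. Estimates that use only* (C1). Write $k=k_{n+1}$. Sorting does not change a sum of indicators, so
$$z_{n+1}=\frac{\chi_u+\#\{1\le j<k:j/k<y_n\}}k.$$
Therefore, almost everywhere,
$$z_{n+1}\text{ lies between }y_n\text{ and }\chi_u,\qquad|z_{n+1}-y_n|\le1/k.\tag{3.5}$$

Let $w\in\widehat\Omega$. Outside $[u]$,
$$(z_{n+1}-w)^2-(y_n-w)^2=(y_n-z_{n+1})(2w-y_n-z_{n+1})\le2w/k.$$
On $[u]$, the same calculation with $1-z_{n+1}$, $1-y_n$ and $1-w$ gives the bound $2(1-w)/k$. Hence
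$$\|z_{n+1}-w\|_2^2\le\|y_n-w\|_2^2+\frac{2\|w-\chi_u\|_1}{k_{n+1}}.\tag{3.6}$$

Next we use the identity
$$\Big\|\sum_l\lambda_lv_l\Big\|_2^2=\sum_l\lambda_l\|v_l\|_2^2-\sum_{l<l'}\lambda_l\lambda_{l'}\|v_l-v_{l'}\|_2^2$$
for convex combinations. Since $\|\widehat T_iz_n-w\|_2\le\|z_n-w\|_2$, it gives
$$\|y_n-w\|_2^2\le\alpha_n\|\chi_u-w\|_2^2+(1-\alpha_n)\|z_n-w\|_2^2-e_n,\tag{3.7}$$
and also $(1-\alpha_n)^2\|g_n-w\|_2^2\le(1-\alpha_n)^2\|z_n-w\|_2^2-e_n$. Combining the latter with (3.4) and the inequality $\|a+b\|_2^2\le\|a\|_2^2+2\langle b,a+b\rangle$, we obtain
$$\|y_n-w\|_2^2\le(1-\alpha_n)\|z_n-w\|_2^2-e_n+2\alpha_n\langle\chi_u-w,y_n-w\rangle.\tag{3.8}$$

*Step 2. The sequences are bounded.* Put $s_n=\|z_n-z^*\|_2^2$. We have $\|\chi_u-z^*\|_2^2\le R$ by (2.1), and $\|\chi_u-z^*\|_1\le2R$ by Lemma 2.3. So (3.6) and (3.7) give
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\Big(R+\frac{4R}{\alpha_nk_{n+1}}\Big).$$
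By (C5), $\{z_n\}$ is bounded in $H$. By (3.7), so is $\{y_n\}$.

*Step 3. We have $z_n\to z^*$.* By (3.6) and (3.8),
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\Big(b_n-\frac{e_n}{\alpha_n}\Big),\qquad b_n=2\langle\chi_u-z^*,y_n-z^*\rangle+\frac{4R}{\alpha_nk_{n+1}}.$$
Suppose that $b_n-e_n/\alpha_n\ge c>0$ along a subsequence. Since $\{b_n\}$ is bounded, $e_n\to0$ along it. By (C2)–(C4), along the same subsequence $\widehat T_iz_n-z_n\to0$ for each $i$, and hence $y_n-z_n\to0$.

Pass to a further subsequence on which $z_n$ converges weakly to some $w$. By Lemma 2.5 and (3.2), $w\in\widehat\Omega$. Then (C5) and (2.6) give
$$b_n\to2\langle\chi_u-z^*,w-z^*\rangle\le0,$$
a contradiction. Thus $\limsup_n(b_n-e_n/\alpha_n)\le0$, and Lemma 2.6 gives $s_n\to0$.

*Step 4. The quantiles converge.* By (3.7), $y_n\to z^*$. If $d_\theta$ has a unique minimizer on $\Omega$, Lemma 2.3 shows that this minimizer is $q_\theta z^*$ and that $m\{z^*=\theta\}=0$. Lemma 2.1(3) then gives $x_n(\theta)\to q_\theta z^*$. $\square$

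Even if the nearest point is not unique, there are admissible values of $\theta$ arbitrarily close to $1/2$. By (2.5), the corresponding limit $p_\theta\in\Omega$ satisfies
$$\|p_\theta-u\|\le\frac{\max\{\theta,1-\theta\}}{\min\{\theta,1-\theta\}}\operatorname{dist}(u,\Omega).$$

**Corollary 3.3.** *For $1\le i\le N$, let $M_i$ be m-T-accretive in $E$, let $A_i:E\to E$ be T-accretive and $L_i$-Lipschitz, and let $\rho_i>0$ satisfy $\rho_iL_i\le1$. Suppose that $\Omega=\bigcap_i(A_i+M_i)^{-1}(0)\ne\emptyset$. Under* (C1)–(C5), *the conclusions of Theorem 3.2 hold for every $u\in E$, with $T_i=J_{M_i,\rho_i}(I-\rho_iA_i)$.*

*Proof.* By (1.2) and Lemma 2.4, each $T_i$ satisfies (1.1). Moreover, $T_ix=x$ is equivalent to $-A_ix\in M_ix$. Apply Theorem 3.2 with $C=E$. $\square$

For one mapping there is a simpler recursion.

**Corollary 3.4.** *Let $T$ be an order-preserving nonexpansive self-mapping of a closed sublattice $C$, with $F(T)\ne\emptyset$. Put $x_{0,0}=u\in C$ and*
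$$x_{n+1,j}=(u\wedge Tx_{n,j-1})\vee Tx_{n,j},\qquad0\le j\le n+1,$$
*where $Tx_{n,-1}$ means $+\infty$ and $Tx_{n,n+1}$ means $-\infty$. Whenever $d_\theta$ has a unique minimizer on $F(T)$, the sequence $x_{n,\lfloor(n+1)\theta\rfloor}$ converges strongly to it.*

*Proof.* The recursion inserts $u$ into the chain $(Tx_{n,j})_j$. Hence $z_n=\frac1{n+1}\sum_j\chi_{x_{n,j}}$ satisfies
$$z_0=\chi_u,\qquad z_{n+1}=\frac1{n+2}\chi_u+\frac{n+1}{n+2}\widehat Tz_n.$$
Wittmann's theorem [6] states that this iteration, for a nonexpansive self-mapping of a closed convex set in a Hilbert space with a fixed point, converges strongly to the fixed point nearest to $z_0$. Since $q_\theta z_n=x_{n,\lfloor(n+1)\theta\rfloor}$, we conclude as in Step 4. $\square$

The next result concerns finitely many steps. Its parameters depend neither on the measure space nor on the distance to $\Omega$.

**Theorem 3.5.** *Let $C$, $T_i$ and $\Omega$ be as in Theorem 3.2. Let $0<\varepsilon\le1/4$ and $n=\lceil\varepsilon^{-7}\rceil$. Run (3.3) with*
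$$\alpha_l=\varepsilon^6,\qquad\beta_l=\gamma_l=\frac{1-\varepsilon^6}2,\qquad\delta_{i,l}=\frac1N,\qquad k_{l+1}=n.$$
*Then one of the points $x=x_{l,j}$, $1\le l,j\le n$, satisfies*
$$\|x-u\|+\frac1{\varepsilon N}\sum_{i=1}^N\|x-T_ix\|\le(1+32\varepsilon)\operatorname{dist}(u,\Omega).\tag{3.9}$$
*Such a point is found with at most $N(n^2+1)$ evaluations.*

*Proof.* Write $\alpha=\varepsilon^6$, and choose $p\in\Omega$ with $\|u-p\|=R=\operatorname{dist}(u,\Omega)$. Let $l$ and $\theta$ be independent and uniform on $\{1,\dots,n\}$ and $[\frac12-\varepsilon,\frac12+\varepsilon]$. The point $x=q_\theta z_l$ belongs to the $l$th chain. We bound the mean of each term in (3.9).

*Step 1. The residuals.* Put $t_l=\|z_l-\chi_p\|_2^2$. Since $2/n\le\alpha$, (3.6) and (3.7) give
$$t_{l+1}\le(1-\alpha)t_l+2\alpha R-e_l.$$
Hence $t_l\le2R$ and $\sum_{l=1}^ne_l\le2R+2n\alpha R\le3n\alpha R$. As $\beta_l\gamma_l\ge1/5$, the mean of $\|\widehat T_iz_l-z_l\|_2^2$ over $i$ and $l$ is at most $15\alpha R$.

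Let $\pi$ be the projection of $[0,1]$ onto $[\frac14,\frac34]$. By (3.1),
$$\int_{1/4}^{3/4}\|T_iq_\theta z_l-q_\theta z_l\|\,d\theta=\|\pi(\widehat T_iz_l)-\pi(z_l)\|_1.$$
The function on the right vanishes unless $z_l$ or $\widehat T_iz_l$ differs from $\chi_p$ by more than $1/4$. By Chebyshev's inequality, this happens on a set of measure at most $64R$. The right side is therefore at most $8\sqrt R\,\|\widehat T_iz_l-z_l\|_2$. So the mean of the second term in (3.9) is at most
$$\frac1\varepsilon\cdot\frac1{2\varepsilon}\cdot8\sqrt{15\alpha}\,R\le16\varepsilon R.$$

*Step 2. The distance.* For fixed $\theta$, consider the finite convex function on $D$ given by
$$\begin{aligned}h(z)&=\int_{[p]^c}(z-\theta)^+\,dm+\int_{[p]}(\theta-z)^+\,dm\\&=\int_\theta^1\|(q_\tau z-p)^+\|\,d\tau+\int_0^\theta\|(p-q_\tau z)^+\|\,d\tau.\end{aligned}$$
By (1.1) and (3.1), $h(\widehat T_iz)\le h(z)$. Hence $h(g_l)\le h(z_l)$.

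Put $\xi=\chi_{q_\theta y_l}-\chi_p$. Then
$$\int\xi(y_l-\theta)\,dm=h(y_l),\qquad\int\xi(g_l-\theta)\,dm\le h(g_l),\qquad\int\xi(\chi_u-\theta)\,dm=d_\theta(p)-d_\theta(q_\theta y_l).$$
With (3.4), these give
$$\alpha\big(d_\theta(q_\theta y_l)-d_\theta(p)\big)\le h(z_l)-h(y_l).$$

By (3.5), $d_\theta(q_\theta z_{l+1})\le d_\theta(q_\theta y_l)$. Also $h(z_{l+1})\le h(y_l)+R/n$, because moving towards $\chi_u$ can increase the integrand of $h$ only where $\chi_u\ne\chi_p$. Sum over $0\le l<n$ and use $h(z_0)\le R$. This gives
$$\frac1n\sum_{l=1}^nd_\theta(q_\theta z_l)\le d_\theta(p)+\frac{2R}{\alpha n}\le\Big(\frac12+3\varepsilon\Big)R.$$
Since $d_\theta(x)\ge(\frac12-\varepsilon)\|x-u\|$, the mean of $\|x-u\|$ is at most
$$\frac{1+6\varepsilon}{1-2\varepsilon}R\le(1+16\varepsilon)R.$$

Adding the two bounds shows that the point $x_{l,j}$ which minimizes the left side of (3.9) satisfies (3.9). $\square$

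## 4. Applications

### 4.1. Application to Feasibility Problems

If only small residuals are required, a random version of the method is faster. Rule (a) below is modelled on the evolving sets of Morris and Peres [17], and rule (b) on Papadimitriou's random walk for 2-satisfiability [18].

**Theorem 4.1.** *Let $T_1,\dots,T_N:E\to E$ be nonexpansive, with a common fixed point $p$ such that $\|x_0-p\|\le R$, where $R>0$. At step $k$, choose $i$ uniformly at random and put $v=T_ix_k$. Consider the following cases.*

(a) *The $T_i$ are order-preserving, $x_{k+1}$ is $x_k\vee v$ or $x_k\wedge v$ with equal probabilities, and $\kappa=8$.*

(b) *$E=\ell_1^d$, the coordinates of $x_{k+1}$ are independent and uniform between those of $x_k$ and $v$, and $\kappa=48d$.*

*Let $\varepsilon>0$ and $n\ge256\kappa N/\varepsilon^2$, and let $k$ be uniform on $\{0,\dots,n-1\}$, independently of the process. In either case, $\max_i\|x_k-T_ix_k\|\le\varepsilon R$ with probability at least $3/4$.*

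*Proof.* In case (a) we follow the two quantities $Y(x)=\|(x-p)^\pm\|$. In case (b) we follow $Y(x)=\|x-p\|$. Condition on $x=x_k$ and $i$, and write $r=\|x-v\|$ and $Y'=Y(x_{k+1})$. We claim that
$$\mathbb EY'\le Y(x),\qquad Y'\le2Y(x),\qquad\sum_Y\operatorname{Var}Y'\ge r^2/\kappa.\tag{4.1}$$

In case (a),
$$Y(x\vee v)+Y(x\wedge v)=Y(x)+Y(v)\le2Y(x).$$
The two numbers $|Y(x\vee v)-Y(x\wedge v)|$ add up to $r$, so the two variances add up to at least $r^2/8$.

In case (b), convexity in each coordinate gives $\mathbb EY'\le(Y(x)+Y(v))/2$ and $Y'\le Y(x)+Y(v)$. Let $r_j$ be the absolute value of the $j$th coordinate of $x-v$. If $r_j>0$, the $j$th summand of $Y'$ has density at most $2/r_j$, and hence variance at least $r_j^2/48$. By independence, $\operatorname{Var}Y'\ge r^2/(48d)$. This proves (4.1).

Thus $\|x_k-p\|$ is a nonnegative supermartingale. The first time $\tau$ at which it exceeds $8R$ is finite with probability at most $1/8$. The function $\psi(t)=t(32R-t)$ is nonnegative and increasing on $[0,16R]$. For $k<\tau$, (4.1) gives
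$$\mathbb E\psi(Y')=\psi(\mathbb EY')-\operatorname{Var}Y'\le\psi(Y(x))-\operatorname{Var}Y'.$$
Summing, we obtain
$$\mathbb E\sum_{k<\tau}\sum_i\|x_k-T_ix_k\|^2\le32\kappa NR^2.$$
By Markov's inequality, the failure probability is at most $1/8+32\kappa N/(n\varepsilon^2)\le1/4$. $\square$

A power of $d$ is unavoidable in case (b). The proof uses Nemirovski's device of hiding random blocks in a maximum with decreasing offsets [19]. A *method with $n$ queries* chooses $n$ points adaptively, receives the exact values of both mappings at each, and returns an arbitrary point of $E$.

**Theorem 4.2.** *Let $n\ge1$, $K=2(n+1)$ and $b=\lceil2K^2\log(4K^2)\rceil$. Suppose that $\dim E\ge2Kb$, and let $R>0$. For every randomized method with $n$ queries, there are nonexpansive mappings $T_+,T_-:E\to E$ with a common fixed point of norm $R$ such that the output $x$ satisfies*
$$\max_\pm\|x-T_\pm x\|\ge R/2$$
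*with probability at least $3/4$.*

*Proof.* Put $\ell=Kb$. By scaling, we may take $R=2\ell$. Choose disjoint sets $G_j',G_j''$, $1\le j\le\ell$, of finite positive measure. Let $f_j',f_j''$ be their indicators, normalized in $E$. Let $\xi_j(x)$ be the projection onto $[-1,1]$ of
$$\frac12\Big(\int_{G_j'}x\,d\mu-\int_{G_j''}x\,d\mu\Big).$$
Then $\sum_j|\xi_j(x)-\xi_j(y)|\le\|x-y\|/2$.

For $\sigma\in\{-1,1\}^\ell$, $0\le t\le\ell$ and $0\le\nu\le K$, define
$$\begin{aligned}
\lambda_j(t)&=\min\{1,(t-j+1)^+\},\\
\Gamma_\pm(t)&=\sum_{j=1}^\ell\Big[\lambda_j(t)\sigma_j(f_j'-f_j'')\pm(1-\lambda_j(t))(f_j'+f_j'')\Big],\\
h_\nu(x)&=\max_{0\le k\le\nu}\Big[\sum_{j\le kb}\sigma_j\xi_j(x)+\frac{(K-k)b}K\Big].
\end{aligned}$$
The curves $\Gamma_\pm$ are 2-Lipschitz. The function $h_K$ is $\frac12$-Lipschitz, with values in $[0,\ell]$. Hence $T_\pm=\Gamma_\pm\circ h_K$ are nonexpansive.

The point $p=\sum_j\sigma_j(f_j'-f_j'')$ has norm $2\ell$ and satisfies $h_K(p)=\ell$. So it is fixed by both mappings. Moreover,
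$$\|T_+x-T_-x\|=4(\ell-h_K(x)).\tag{4.2}$$

Take $\sigma$ uniformly at random, divide it into $K$ consecutive blocks of length $b$, and fix the random choices of the method. Consider an auxiliary run in which the $\nu$th query $x_\nu$ is answered by $\Gamma_\pm(h_{\nu-1}(x_\nu))$. Denote its output by $x_{n+1}$. Since $0\le h_{\nu-1}\le\nu b$, the $\nu$th answer involves only the first $\nu$ blocks. By induction, $x_\nu$ depends only on the first $\nu-1$ blocks.

For $k\ge\nu$, Hoeffding's inequality therefore gives
$$\mathbb P\Big(\sum_{(k-1)b<j\le kb}\sigma_j\xi_j(x_\nu)>\frac bK\Big)\le e^{-b/(2K^2)}\le\frac1{4K^2}.$$
There are at most $K^2$ pairs $(\nu,k)$, so with probability at least $3/4$ none of these events occurs. In that case $h_K(x_\nu)=h_{\nu-1}(x_\nu)$ for all $\nu\le n+1$, and the auxiliary run coincides with the true run. Moreover, $h_K(x_{n+1})\le(n+1)b=\ell/2$.

By (4.2), one of the two residuals at $x_{n+1}$ is then at least $\ell=R/2$. Averaging over the random choices of the method gives a single $\sigma$ with the stated property. $\square$

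Fix $N=2$ and $0<\varepsilon<1/2$. By Theorems 4.1 and 4.2, the number of queries needed in $\ell_1^d$ to reach residual $\varepsilon R$ with probability $3/4$ lies between $c(d/\log d)^{1/3}$ and $Cd/\varepsilon^2$ for large $d$. In an infinite-dimensional $L^1$ space, no finite number suffices for all nonexpansive pairs, whereas $O(\varepsilon^{-2})$ queries suffice for all order-preserving pairs.

We have not determined the exact exponent of $d$, or the optimal exponents of $\varepsilon$ in Theorems 3.5 and 4.1.

### 4.2. Application to Evolution Equations

Theorem 3.1 also gives an abstract form of Brenier's theorem [12].

**Theorem 4.3.** *Let $\{T(t)\}_{t\ge0}$ be a strongly continuous semigroup of order-preserving nonexpansive mappings of a closed sublattice $C\subset E$. There is a unique maximal monotone operator in $H$ whose domain has closure $\widehat C$ and whose semigroup $\{U(t)\}$ satisfies*
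$$q_\theta(U(t)z)=T(t)q_\theta z,\qquad\forall z\in\widehat C,\ t\ge0,\ \theta\in(0,1).$$

*Proof.* By Theorem 3.1, the displayed identity forces $U(t)=\widehat{T(t)}$. These mappings are nonexpansive and form a semigroup. For $z$ of the form (2.3),
$$\|U(t)z-z\|_2\le\sum_j\lambda_j\|T(t)x_j-x_j\|^{1/2}\to0\qquad(t\downarrow0).$$
Such elements are dense in $\widehat C$, so the semigroup is strongly continuous.

Finally, every strongly continuous nonexpansive semigroup on a closed convex subset of a Hilbert space is generated by a unique maximal monotone operator whose domain is dense in that set [20, Théorème 4.1]. $\square$

This applies to the semigroup generated by any densely defined m-T-accretive operator in $L^1$. For scalar conservation laws Brenier gives an explicit formula for the monotone operator, which Theorem 4.3 does not provide.
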